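# Learning Cut Generating Functions after Reoptimization: One, Two and Three Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Basu proved that a cut generating function from certain parameterized families can be learned from polynomially many integer programs with bounded variables, whatever the size of their coefficients. In their model the function adds one cut at the root. We show that the guarantee fails once the linear program is re-solved and another cut is read from the new tableau. With two cuts and unrestricted integer data, no infinite subset of their $k$-row family, or of the two-slope family used in their experiments, is learnable, even in fixed dimension.

For the two-slope family we also determine the role of a bound $\Delta$ on the data. In any sufficiently large fixed dimension, on instances with a unique LP optimum, the pseudo-dimension of the smallest tree size is $O(1)$ for one cut, $\Theta(\log\Delta)$ for two cuts, and $\Delta^{\Theta(1)}$ for three. With three cuts, or two full rounds of cuts, every algorithm that selects a member of this family needs $\Omega(2^{n/4}/n)$ samples on $n$-variable programs whose constraint data are at most $59$ in absolute value. All results concern worst-case distributions and exact arithmetic.

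## 1 Introduction

A branch-and-cut solver strengthens the linear programming (LP) relaxation of an integer program before it branches. It reads cuts from the optimal simplex tableau, re-solves the LP, and repeats. The rule that turns tableau rows into a cut is a *cut generating function* [7]. The usual choice is the Gomory mixed-integer (GMI) function, but there are continuous families of alternatives, and one may try to choose among them using sample instances.

Cheng and Basu [4] gave this idea a statistical foundation. Consider programs with $n$ variables in $[0,\varrho]$ and $m$ constraints. For a two-parameter family due to Gomory and Johnson [8], they proved that the tree size after one cut has pseudo-dimension $O(n^2\log((m+n)\varrho))$. They obtained similar bounds for a $k$-row family and for neural networks that select the parameters. None of these bounds involves the size of the coefficients.

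Related results suggest that a few more cuts should cost only a polynomial factor. This is true for sequences of Chvátal–Gomory or GMI cuts specified by bounded multiplier vectors [2, 3]. It is also true for policies that choose from finite candidate lists over many rounds [5].

The lower bounds we know of are consistent with that expectation. Khalife and Lodi [11] show that learning to cut inherits the VC dimension of the predictor that chooses the cut. Sharma [12] shows that one Chvátal–Gomory cut with $m$ multipliers has pseudo-dimension at least $m$. These two bounds grow with the number of parameters, and they give only a constant when there are two.

We show that the expectation fails for cut generating functions. Our results differ from the earlier work in three ways.

1. **A second cut destroys learnability when the data are unbounded.** Take a uniformly Lipschitz family of minimal functions, for a rational right-hand side, that has infinitely many values at some rational point. One cut from the family followed by one GMI cut gives infinite pseudo-dimension in fixed dimension (Theorem 3.2). For every finite set $\mathcal P$ of parameters of the $k$-row family of [4], the pseudo-dimension is exactly $\lfloor\log_2|\mathcal P|\rfloor$, the largest value possible for a class of that size (Corollary 3.3).

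2. **With bounded data, the second and third cuts have very different costs.** Consider the two-slope family used in the experiments of [4], on instances with integer data bounded by $\Delta$ and a unique LP optimum. For fixed, sufficiently large $m,n,\varrho$, the pseudo-dimension of the smallest tree size grows as follows (Theorem 4.1 and Corollary 5.3).

   | Successive cuts | 1 | 2 | 3 |
   |---|---|---|---|
   | Pseudo-dimension | $O(1)$ | $\Theta(\log\Delta)$ | $\Delta^{\Theta(1)}$ |

   When the dimension grows, it stays polynomial in the encoding length for two cuts and becomes exponential for three. Two full rounds of cuts also give the exponential lower bound.

3. **The lower bounds apply to every algorithm that selects a parameter.** In each construction, some parameter solves every instance of the distribution without branching. A learner with too few samples returns a parameter that, with constant probability, leaves an exponential tree under every variable branching rule (Lemma 2.1).

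The cause is that the entries of a later tableau are rational functions of the parameters, and the next cut applies a *periodic* function to them. It is classical that periodic functions can have infinite VC dimension [1, 13], and it is well known that iterated Gomory cuts produce ill-conditioned bases [14]. Our task is to make these effects occur at forced optimal bases and to make them decide the tree size. The exponential trees come from Jeroslow's parity equation [10]. Jumps from constant to exponential tree size under small changes of the cuts were exhibited in [2, 6].

The parameters in the exponential lower bound have exponentially many bits. This is unavoidable, since a class described by $s$ bits has pseudo-dimension at most $s$. The finite grid used in the experiments of [4] therefore remains learnable. Our results show that, after reoptimization, the size of the grid has to enter the guarantee.

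Section 2 fixes the model. Sections 3, 4 and 5 give the constructions and results, and the appendices contain the proofs.

## 2 Formal setup of the problem

We write $[\mathbf r]$ for the componentwise fractional part of $\mathbf r$, and $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$.

### 2.1 Integer linear programming background

An instance $I=(A,\mathbf b,\mathbf c)$ has integer data and asks for
$$\mathrm{OPT}=\max\{\mathbf c^{\mathsf T}\mathbf x:\mathbf x\in P\cap\mathbb Z^n\},\qquad P=\{\mathbf x\ge\mathbf 0:A\mathbf x\le\mathbf b\}.$$
Let $\mathcal I(m,n,\varrho,\Delta)$ consist of the feasible instances with at most $m$ constraints and $n$ variables such that $P\subseteq[0,\varrho]^n$, all data have absolute value at most $\Delta$, and the LP relaxation has a unique optimal solution. We allow $\Delta=\infty$.

Some variables in our constructions have lower bound $-1$. Shifting them by $1$ restores the form above and changes neither fractional parts nor trees.

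**Cut generating functions.** A $k$-row cut generating function for $\mathbf f\in(0,1)^k$ is a subadditive, $\mathbb Z^k$-periodic function $\pi:\mathbb R^k\to\mathbb R_+$ with $\pi(\mathbf 0)=0$ and $\pi(\mathbf f)=1$. Minimal functions also satisfy $\pi(\mathbf r)+\pi(\mathbf f-\mathbf r)=1$ for all $\mathbf r$ [7].

Structural variables and original slacks are integer variables. The slack of a cut is continuous. Consider $k$ tableau rows
$$\mathbf z+\sum_j\mathbf r^jy_j+\sum_i\tilde{\mathbf r}^iv_i=\bar{\mathbf z},\qquad[\bar{\mathbf z}]=\mathbf f,$$
with integer variables $\mathbf z,y_j$ and cut slacks $v_i$. They give the cut
$$\sum_j\pi(\mathbf r^j)y_j+\sum_i\psi(\tilde{\mathbf r}^i)v_i\ge1,\qquad\psi(\mathbf r)=\sup_{\epsilon>0}\frac{\pi(\epsilon\mathbf r)}{\epsilon}.\tag{1}$$
By subadditivity, (1) holds at every point of the current relaxation where $\mathbf z$ and all $y_j$ with $\mathbf r^j\ne\mathbf 0$ are integral. Rescaling a slack $v_i$ does not change the cut.

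A *family* assigns a function $\pi_{\mathbf f,\boldsymbol\mu}$ to every $\mathbf f$ and every parameter $\boldsymbol\mu\in\mathcal P$. We always assume that, for each $\mathbf f$, these functions have a common Lipschitz constant in the maximum norm. Both of the following families from [4] have this property.

**The two-slope family.** This is the case $p=q=2$ of [4, Section 3.1]. For $r\in[0,1]$, the value $\pi_{f,\boldsymbol\mu}(r)$ is the largest of
$$\min\{s_2r,\ \tfrac12+s_1(r-\tfrac f2)\},\quad 1+\min\{s_1(r-f),\ s_2(r-f)\},\quad\min\{\tfrac12+s_2(r-\tfrac{1+f}2),\ s_1(r-1)\}.$$
Here $\boldsymbol\mu\in[0,1]^2$, and each slope $s_i$ is affine in $\mu_i$. With a fixed constant $M$:

- $s_1$ runs from $\frac1{f-1}$ to $\frac3{3f-2}$ if $f<\frac23$, and to $\frac1{f-1}-M$ otherwise;
- $s_2$ runs from $\frac1f$ to $\frac3{3f-1}$ if $f>\frac13$, and to $\frac1f+M$ otherwise.

These functions are minimal [4, 8], so their values lie in $[0,1]$. We have $\psi(r)=\max\{s_1r,s_2r\}\ge|r|$. The parameter $(0,0)$ gives the GMI function.

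**The $k$-row family.** For $\boldsymbol\mu$ in the simplex $\{\boldsymbol\mu:\mu_i\ge1/\tau,\ \sum_i\mu_i=1\}$, where $\tau\ge2k$ is fixed,
$$\pi_{\mathbf f,\boldsymbol\mu}(\mathbf r)=\min_{\mathbf z\in\mathbb Z^k}\max\left\{\frac{\boldsymbol\mu^{\mathsf T}(\mathbf r+\mathbf z)}{\boldsymbol\mu^{\mathsf T}\mathbf f},\ \max_i\frac{r_i+z_i}{f_i-1}\right\}.$$

**Successive cuts.** One step solves the current LP and stops if the solution is integral. Otherwise it adds the cut (1) from the first $k$ rows whose basic variable is an integer variable with a fractional value. This is the row selection used in [4]. Structural variables are listed before slacks, and the last such row is repeated if there are fewer than $k$.

If there are several optimal bases, we take the first in a fixed order. Our lower bounds hold for every choice. For a one-row family, a *full round* adds a cut from every fractional row of an integer variable before re-solving. Unless stated otherwise, all steps use the same family and the same $\boldsymbol\mu$.

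### 2.2 Sample complexity of selecting cut generating functions

After $R$ steps, the instance is solved by branching on structural variables, without presolve or further cuts. Each node is a box with integer bounds. Call a box *closed* if none of its points lies in $P$, satisfies the cuts, and has $\mathbf c^{\mathsf T}\mathbf x\ge\mathrm{OPT}+1$. A node pruned by infeasibility, integrality or bound is closed, even when the solver exploits the integrality of the objective.

Let $T_R(I,\boldsymbol\mu)$ be the smallest number of nodes in a tree with closed leaves, truncated at a cap $B\ge2$. We write $\operatorname{Pdim}(T_R)$ for the pseudo-dimension of $\{T_R(\cdot,\boldsymbol\mu):\boldsymbol\mu\in\mathcal P\}$. This is the largest number of instances, each given a threshold, on which the parameters realize all patterns of being above or below the thresholds. On an instance class $\mathcal I$, trivially
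$$\operatorname{Pdim}(T_R)\le\min\{\log_2|\mathcal P|,\ |\mathcal I|\}.\tag{2}$$

We say that $\boldsymbol\mu$ *solves* $I$ if the LP after the cuts has a unique optimal solution and it is integral. We say that $I$ is *$\ell$-hard* for $\boldsymbol\mu$ if every tree with closed leaves has at least $2^\ell$ leaves. Both notions are independent of the branching and node selection rules. Our lower bounds therefore also hold for the tree size of any particular solver of this kind, including the one analyzed in [4].

A large pseudo-dimension does not by itself rule out learning, as [11] points out. We use a stronger property. Pairs of instances $(I_i^0,I_i^1)$, $i=1,\dots,d$, form an *$\ell$-test set* of size $d$ if:

- for every $\boldsymbol\beta\in\{0,1\}^d$, some $\boldsymbol\mu\in\mathcal P$ solves all of $I_1^{\beta_1},\dots,I_d^{\beta_d}$;
- for every $\boldsymbol\mu\in\mathcal P$ and every $i$, at least one of $I_i^0,I_i^1$ is $\ell$-hard.

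**Lemma 2.1.** Suppose there is an $\ell$-test set of size $d$, with $\ell\ge1$. Then the pseudo-dimension is at least $d$. Moreover, for every randomized learner that sees at most $d/2$ samples and returns a parameter in $\mathcal P$, there is a distribution on the test instances such that:

1. some parameter solves every instance in its support;
2. with probability at least $1/4$ over the sample, the learner and a fresh instance, the fresh instance is $\ell$-hard for the returned parameter.

If $B\le2^\ell$, the learner's expected tree size is thus at least $B/4$, while the optimum is $1$.

## 3 Two cuts with unbounded data

In this section the first cut comes from an arbitrary $k$-row family. The second comes from any family indexed by the same set $\mathcal P$. For example, it may come from the first family again, or always be the GMI cut.

Fix rational vectors $\mathbf f\in(0,1)^k$ and $\mathbf r\in[0,1)^k$ such that
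$$\pi_{\mathbf f,\boldsymbol\mu}(\mathbf r)+\pi_{\mathbf f,\boldsymbol\mu}(\mathbf f-\mathbf r)=1\quad\text{for all }\boldsymbol\mu\in\mathcal P.\tag{3}$$
This is automatic for minimal functions. Put $\theta(\boldsymbol\mu)=\pi_{\mathbf f,\boldsymbol\mu}(\mathbf r)\in[0,1]$. Let $\Lambda\ge1$ be an integer Lipschitz constant for the first family at $\mathbf f$ and for the second at $(\frac12,\dots,\frac12)$.

### 3.1 The construction

All our instances contain a *parity block*, which depends on an integer $\ell\ge1$ and a bit $\beta$. Its variables are
$$w\in[-1,2],\qquad h\ge-1,\qquad u,\ x^+,\ x^-,\ q_1,\dots,q_{2\ell}\in[0,1].$$
We use the abbreviations
$$\xi=x^+-x^-,\qquad J=\sum_{j=1}^{2\ell}(-1)^jq_j,$$
$$E=2w+2J+h+u+\beta\xi-2,\qquad G=x^++x^-+3u+\frac1{4\ell}\sum_{j=1}^{2\ell}q_j.$$

The form $G$ is a cost. When $h=1$ and $E=\xi=0$, parity forces an integer point to pay $3$ for $u=1$. The fractional points with $u=0$, $x^+=x^-=1$ and $J=\frac12$ pay at most $\frac52$. The last cut decides whether these cheaper points survive.

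Choose integers $a\ge1$ and $p_2>p_1\ge1$. Let $\mathbf r'=[\mathbf f-\mathbf r]$, let $D\ge\Lambda$ be a common denominator of $\mathbf r$ and $\mathbf f$, and set
$$N=10\Lambda(p_2+a),\qquad\varepsilon=\frac1{50ap_2}.$$
Add variables $z_1,\dots,z_k\ge-1$ and $g\in[0,2]$. Impose the following constraints, in which the symbols on the left name the slacks:
$$\begin{aligned}
y_i&:=h+p_iE+a\xi\ge0\qquad(i=1,2),\\
y_3&:=2h+g-1+3p_2E\ge0,\\
\bar h&:=1-h\ge0,\\
\boldsymbol\sigma&:=D\big((1-y_1)\mathbf r'+(1-y_2)\mathbf r-\mathbf z\big)\ge\mathbf 0.
\end{aligned}$$
Impose also
$$N|E|\le1-u,\qquad N|\xi|\le1-u.\tag{4}$$
The instance $I^\beta(a,p_1,p_2)$ minimizes
$$C=G+\varepsilon(y_1+y_2+y_3)+(7\Lambda+1)\sum_{l=1}^k\sigma_l.$$
Formally it maximizes $-200\ell ap_2\,C$, which has integer coefficients. It has $k+2\ell+6$ variables and $k+2\ell+13$ constraints, and we may take $\varrho=3$.

### 3.2 Pseudo-dimension bound

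The instance tests the fractional part of a rational function of $\theta(\boldsymbol\mu)$.

**Proposition 3.1.** The instances $I^\beta=I^\beta(a,p_1,p_2)$ are feasible and have unique LP optima. Let $\boldsymbol\mu\in\mathcal P$ and $p=p_1+\theta(\boldsymbol\mu)(p_2-p_1)$. After two successive cuts:

1. $\boldsymbol\mu$ solves $I^\beta$ if $\left\|\frac a{2p}+\frac\beta2\right\|\le\frac1{4\Lambda}$;
2. at least one of $I^0,I^1$ is $\ell$-hard for $\boldsymbol\mu$.

Kronecker's theorem lets us prescribe the outcome of this test at any finite set of values of $\theta$.

**Theorem 3.2.** Suppose (3) holds and $\theta$ takes at least $2^d$ values on $\mathcal P$. Then, for every $\ell\ge1$, the class $\mathcal I(k+2\ell+13,\ k+2\ell+6,\ 3,\ \infty)$ contains an $\ell$-test set of size $d$ for two successive cuts. In particular, $\operatorname{Pdim}(T_2)=\infty$ if $\theta$ takes infinitely many values.

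**Corollary 3.3.** Let $\mathcal P$ be any nonempty set of parameters of the two-slope family or of the $k$-row family, and consider the instance class of Theorem 3.2.

1. If $\mathcal P$ is infinite, there are $\ell$-test sets of every size.
2. If $\mathcal P$ is finite, then $\operatorname{Pdim}(T_2)=\lfloor\log_2|\mathcal P|\rfloor$ for the $k$-row family. For the two-slope family, $\lfloor\frac12\log_2|\mathcal P|\rfloor\le\operatorname{Pdim}(T_2)\le\log_2|\mathcal P|$.

A neural network with an output bias can compute every constant parameter. The instance-dependent classes of [4, Section 5] for these two families therefore also have infinite pseudo-dimension once a second cut is added.

## 4 Two cuts with bounded data

Theorem 3.2 uses large coefficients. For the two-slope family and the smallest tree size, they are necessary.

**Theorem 4.1.** For the two-slope family on $\mathcal I(m,n,\varrho,\Delta)$,
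$$\operatorname{Pdim}(T_1)=O\big(n^2\log((m+n)\varrho)\big),\qquad\operatorname{Pdim}(T_2)=O\big(n^2\log((m+n)\varrho\Delta)\big).$$
Conversely, if $\Delta/\ell$ exceeds an absolute constant, then $\mathcal I(2\ell+14,2\ell+7,3,\Delta)$ contains an $\ell$-test set of size $\Omega(\log(\Delta/\ell))$ for two cuts. The statements about two cuts also hold when the second is always the GMI cut.

The bound for $T_1$ is that of [4, Theorem 3.2], restated for our measure of tree size.

The bound for $T_2$ needs more than a count of pieces. The second basis can approach a singular one as $\boldsymbol\mu$ varies, so the second cut can have infinitely many pieces on a single instance. We show that dual feasibility lets the relevant ratios become large in only one direction. The variables concerned are then so small that they can be set to zero without changing which boxes are closed (Lemma C.1).

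## 5 Three cuts with bounded data

The argument of Section 4 fails when two cuts are tight at the same basis. We now use this to get an exponential lower bound for the two-slope family. At $f=\frac12$ its slopes are $s_1=-2-4\mu_1$ and $s_2=2+4\mu_2$, so we may take $\Lambda=6$. Put
$$\eta=\frac12-\frac1{s_2}=\frac{\mu_2}{1+2\mu_2}\in\left[0,\tfrac13\right].$$

### 5.1 The construction

Fix integers $Q\ge2$, $L\ge1$ and $p\ge3$ with $Q^L\le p<2Q^L$. Write
$$p=Q^L+\sum_{j=1}^La_jQ^{L-j},\qquad 0\le a_j<Q.$$
The variables are $z_1,z_2\ge-1$ (listed first), the parity block, and $e_{i,j}\in[-1,1]$ for $i\in\{1,2\}$ and $0\le j\le L$. Let $Z_i=z_i+(-1)^i\xi$. For $i=1,2$, impose
$$\begin{aligned}
\tau_{i,0}&:=e_{i,0}-(-1)^iE\ge0,\\
\tau_{i,j}&:=e_{i,j}-Qe_{i,j-1}-a_je_{i,0}\ge0\qquad(1\le j\le L),\\
y_i&:=h+e_{i,L}\ge0,\\
\sigma_i&:=4-8Z_i-3y_i\ge0,\\
\chi_i&:=16(1-y_i)+y_{3-i}\ge0,\\
\zeta_i&:=4z_i+2z_{3-i}\ge0.
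\end{aligned}$$
Impose also $\delta:=u-29h+30\ge0$. The instance $I_p^\beta$ maximizes $2400\ell\,\Phi$, where
$$\Phi=z_1+z_2+\tfrac7{10}h-\tfrac1{600}G.$$

The constraints $\tau_{i,j}$ multiply $E$ by $p$ using small coefficients. The constraints $\sigma_i$ produce the first two cuts, which become opposite on the face $z_1=z_2=0$ as $\eta\to0$. The remaining constraints fix the sequence of optimal vertices and handle the case $\eta=0$.

The instance has $n=2\ell+2L+9$ variables, $2\ell+4L+17$ constraints and $O(n)$ nonzero entries, and we may take $\varrho=3$. After shifting the variables, the entries of $(A,\mathbf b)$ are at most $\max\{59,2Q\}$ in absolute value, and those of $\mathbf c$ are at most $2400\ell$.

### 5.2 Pseudo-dimension bound

**Proposition 5.1.** The instances $I_p^\beta$ are feasible and have unique LP optima. After three successive cuts, or after two full rounds, the following hold for every $\boldsymbol\mu\in[0,1]^2$:

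1. $\boldsymbol\mu$ solves $I_p^\beta$ if $\eta>0$ and $\left\|\frac1{2p\eta}+\frac\beta2\right\|\le\frac1{24}$;
2. at least one of $I_p^0,I_p^1$ is $\ell$-hard for $\boldsymbol\mu$.

The same is true if the last cut, or the last round, uses the GMI function.

Thus the instance reads the number $1/(2\eta)$ modulo $p$. This number is unbounded, and its residues modulo different primes can be chosen independently.

**Theorem 5.2.** Let $\ell,L\ge1$ and $Q\ge2$ with $Q^L\ge13$. In each setting of Proposition 5.1, the pairs $(I_p^0,I_p^1)$, for primes $p\in[Q^L,2Q^L)$, form an $\ell$-test set of size
$$\Omega\left(\frac{Q^L}{L\log Q}\right).$$

**Corollary 5.3.** The following hold for the two-slope family with three successive cuts or two full rounds.

1. For $n=4\ell+9$ and $\ell\ge4$, there is an $\ell$-test set of size $\Omega(2^{n/4}/n)$. Its instances have $n$ variables, $O(n)$ constraints, $\varrho=3$, constraint data bounded by $59$, and objective coefficients $O(n)$.
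2. Fix $\ell\ge1$, $n\ge2\ell+11$, $m\ge2\ell+21$ and $\varrho\ge3$. As $\Delta\to\infty$, the class $\mathcal I(m,n,\varrho,\Delta)$ contains an $\ell$-test set of size $\Omega(\Delta/\log\Delta)$, and the pseudo-dimension is $\Delta^{\Theta(1)}$.
3. On instances whose sparse binary encoding has at most $s$ bits, the pseudo-dimension is $2^{\Theta(s)}$.

By Corollary 3.3 the first trivial bound in (2) is attained. By part 3 the second is attained up to a constant factor in the exponent.

## A Auxiliary lemmas

*Proof of Lemma 2.1.* A parameter that solves all $I_i^{\beta_i}$ gives tree size $1$ on $I_i^0$ when $\beta_i=0$. When $\beta_i=1$, the instance $I_i^1$ is not hard, so $I_i^0$ is. Hence $I_1^0,\dots,I_d^0$ are shattered at the threshold $3/2$.

For the second statement, draw $\boldsymbol\beta$ uniformly, and sample instances $I_i^{\beta_i}$ with $i$ uniform. The index of a fresh instance is absent from the sample with probability at least $1/2$. Given this event, its bit is uniform and independent of its index and the returned parameter. The instance is then hard with probability at least $1/2$. Some fixed $\boldsymbol\beta$ attains the resulting average of at least $1/4$. ∎

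The next lemma is Jeroslow's argument [10].

**Lemma A.1.** Let $H$ be the set obtained by fixing every structural variable outside $\mathbf q$ at an integer value and requiring $\mathbf q\in[0,1]^{2\ell}$ and $J=\frac12$. Suppose every point of $H$ lies in $P$, satisfies the cuts, and has objective value at least $\mathrm{OPT}+1$. Then the instance is $\ell$-hard.

*Proof.* Consider the $2^{2\ell}$ points with the same fixed coordinates and $\mathbf q\in\{0,1\}^{2\ell}$. Each lies in the box of some leaf. If such a box fixes fewer than $\ell$ of the $q_j$, then $J$ takes every value in $[-1,1]$ on it. The box then meets $H$ and is not closed. So each closed leaf contains at most $2^\ell$ of these points. ∎

**Lemma A.2.** Fix $\boldsymbol\mu$ and instances $I^0,I^1$ containing the parity block. Suppose that, in the last step for $I^\beta$, the only integer variables with fractional values are $w$ and the slack $2-w$. Suppose the row of $w$ is
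$$w+J+\tfrac12u+t\xi+\sum_\nu\alpha_\nu\nu=\tfrac12,\qquad t=t_0+\tfrac\beta2,\tag{5}$$
where $u,x^\pm,\mathbf q$ are nonbasic, $\nu$ ranges over the other nonbasic variables, and $t_0$ does not depend on $\beta$. Let the function used in this step be $\Lambda$-Lipschitz.

(a) If $\|t\|\le\frac1{4\Lambda}$, each new cut implies
$$u+\tfrac14(x^++x^-)+\Lambda\sum_\nu|\alpha_\nu|\nu\ge1.$$

(b) For at least one $\beta$, the new cuts hold at every point of the current relaxation with $x^+=x^-=1$.

*Proof.* Each selected row has the nonbasic entries of (5) or their negatives, and its right-hand side is $\frac12$ modulo $1$. Put $\varphi(r)=\pi(\pm r,\dots,\pm r)$ with the corresponding signs. This is a $\Lambda$-Lipschitz one-row cut generating function for $\frac12$, and it is the same for both instances. The cut is
$$u+\varphi(t)x^++\varphi(-t)x^-+\sum_\nu c_\nu\nu\ge1,\qquad0\le c_\nu\le\Lambda|\alpha_\nu|.$$
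Part (a) follows from $\varphi(\pm t)\le\Lambda\|t\|$.

For (b), subadditivity gives
$$\varphi(t_0)+\varphi(-t_0-\tfrac12)\ge1,\qquad\varphi(-t_0)+\varphi(t_0+\tfrac12)\ge1.$$
Adding these shows that $\varphi(t)+\varphi(-t)\ge1$ for at least one $\beta$. In a full round the two cuts use $\varphi(r)$ and $\varphi(-r)$, so the same $\beta$ works for both. ∎

**Lemma A.3** (special case of [4, Lemma 2.1]). Let $\mathcal P\subseteq\mathbb R^2$. Suppose that, for each instance, an integer-valued score is determined by the signs of at most $W\ge2$ polynomials in $\boldsymbol\mu$ of degree at most $W'$. Then its pseudo-dimension is $O(\log(WW'))$.

We also use a standard fact repeatedly. If all basic variables are positive and every nonbasic variable strictly worsens the objective, then the optimal solution and the optimal basis are unique.

## B Proofs for results in Section 3

*Proof of Proposition 3.1.* Write $\theta=\theta(\boldsymbol\mu)$ and $\Sigma=\sum_l\sigma_l$. On $P$ we have $z_l\le r_l+r_l'<2$, so every variable has a range of length at most $3$.

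**Integer points.** At an integer point, (4) forces $E=\xi=0$. Hence $y_1=y_2=h\in\{0,1\}$. If $\boldsymbol\sigma\ne\mathbf 0$, then $C\ge8$. Otherwise $\mathbf z=(1-h)(\mathbf r+\mathbf r')$, which is integral only for $h=1$. Then $E=0$ forces $u=1$, and $C\ge3+3\varepsilon$.

Equality holds at the feasible point $X^*$ with $h=u=1$ and all other structural variables zero. So $X^*$ is an optimal integer solution.

Let $H$ be given by $h=x^+=x^-=1$, $\mathbf z=\mathbf 0$, $w=u=g=0$, $\mathbf q\in[0,1]^{2\ell}$ and $J=\frac12$. On $H$ we have $E=\xi=0$, $y_1=y_2=y_3=1$ and $\boldsymbol\sigma=\mathbf 0$. Thus $H\subseteq P$, and $C\le\frac52+3\varepsilon$ on $H$. The scaled objective is therefore at least $\mathrm{OPT}+1$ on $H$.

**The first tableau.** Take $\boldsymbol\sigma,y_1,y_2,y_3,u,x^\pm,\mathbf q$ as nonbasic. Since $p_1\ne p_2$, setting them to zero gives the single point
$$h=E=0,\qquad g=w=1,\qquad\mathbf z=\mathbf r+\mathbf r'.$$
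All other constraints are strict there. The cost $C$ is a positive combination of the nonbasic variables, so this is the unique optimal basis. Its only fractional rows are
$$\mathbf z+\boldsymbol\sigma/D+\mathbf r'y_1+\mathbf ry_2=\mathbf r+\mathbf r'.$$

Let $\kappa_l$ be the cut coefficient of $\sigma_l$. Then $0\le\kappa_l\le\Lambda/D\le1$. By (3), the first cut is
$$v:=\boldsymbol\kappa^{\mathsf T}\boldsymbol\sigma+(1-\theta)y_1+\theta y_2-1=-\bar h+pE+a\xi+\boldsymbol\kappa^{\mathsf T}\boldsymbol\sigma\ge0.\tag{6}$$
It holds with equality on $H$.

**The second tableau.** Take $\boldsymbol\sigma,v,\bar h,g,u,x^\pm,\mathbf q$ as nonbasic. The basic solution has
$$h=y_1=y_2=y_3=1,\qquad E=0,\qquad\mathbf z=\mathbf 0,\qquad w=\tfrac12.$$
All other constraints are strict, and only $w$ and $2-w$ are fractional.

Put $\gamma=(p_1+4p_2)/p$, so that $4<\gamma\le5p_2$. Eliminating $E$ by (6) gives
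$$y_1+y_2+y_3=3+(\gamma-4)\bar h+g+\gamma v-(\gamma-2)a\xi-\gamma\boldsymbol\kappa^{\mathsf T}\boldsymbol\sigma.$$
Since $\varepsilon\gamma a\le\frac1{10}$, the following holds coefficient by coefficient in the nonbasic variables:
$$C-3\varepsilon\ge\tfrac9{10}(x^++x^-)+3u+7\Lambda\Sigma+\Xi.\tag{7}$$
Here $\Xi$ is a positive combination of $\bar h,g,v,\mathbf q$. So this is the unique optimal basis.

By (6) and the definition of $E$, the row of $w$ is
$$w+J+\frac u2+\Big(\frac a{2p}+\frac\beta2\Big)\xi-\Big(\frac12+\frac1{2p}\Big)\bar h-\frac v{2p}+\frac{\boldsymbol\kappa^{\mathsf T}\boldsymbol\sigma}{2p}=\frac12.$$
This is (5) with $t_0=a/(2p)$ and all $|\alpha_\nu|\le1$. Lemmas A.2(b) and A.1 prove statement 2.

**The solved case.** Under the hypothesis of statement 1, Lemma A.2(a) gives
$$1-u\le\tfrac14(x^++x^-)+\Lambda(\bar h+v+\Sigma).$$
By (4) and (6), $\bar h+v\le\frac{1-u}{10\Lambda}+\Sigma$. Combining these inequalities yields
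$$3(1-u)\le\tfrac56(x^++x^-)+\tfrac{20}3\Lambda\Sigma.\tag{8}$$
With (7), we obtain
$$C-3-3\varepsilon\ge\tfrac1{15}(x^++x^-)+\tfrac13\Lambda\Sigma+\Xi\ge0.$$
If $C=3+3\varepsilon$, all nonbasic variables other than $u$ vanish, and (8) gives $u=1$. Thus $X^*$ is the unique LP optimum. ∎

*Proof of Theorem 3.2.* Choose parameters with distinct values $\theta_{\boldsymbol\beta}$, indexed by $\boldsymbol\beta\in\{0,1\}^d$. The rational functions $\lambda\mapsto1/(1+\lambda\theta_{\boldsymbol\beta})$ are linearly independent, because at most one is constant and the others have distinct poles. Each nontrivial rational combination therefore has finitely many zeros. There are countably many such combinations, so for some $\lambda>0$ the numbers $1/(1+\lambda\theta_{\boldsymbol\beta})$ are linearly independent over $\mathbb Q$.

Kronecker's theorem [9, Chapter 23] says that the positive real multiples of a vector with rationally independent coordinates are dense modulo the integer lattice. Hence, for each $i\le d$, there is $\alpha>0$ with
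$$\left\|\frac\alpha{1+\lambda\theta_{\boldsymbol\beta}}+\frac{\beta_i}2\right\|<\frac1{4\Lambda}\qquad\text{for all }\boldsymbol\beta.$$
The inequalities are strict, so we may replace $\alpha$ and $\lambda$ by nearby positive rationals. Let $p_1$ be a common denominator, and put $p_2=(1+\lambda)p_1$ and $a=2\alpha p_1$. Take $I^0(a,p_1,p_2)$ and $I^1(a,p_1,p_2)$ as the $i$-th pair. Proposition 3.1 gives both properties of a test set. ∎

*Proof of Corollary 3.3.* For the two-slope family take $f=\frac12$, so that $-s_1,s_2\in[2,6]$. The three minima in the definition are
$$\tfrac{s_2}8,\ \ 1-\tfrac{3s_2}8,\ \ \tfrac12-\tfrac{5s_2}8\quad\text{at }r=\tfrac18,\qquad\qquad\tfrac12+\tfrac{s_1}8,\ \ 1-\tfrac{s_2}8,\ \ \tfrac12-\tfrac{3s_2}8\quad\text{at }r=\tfrac38.$$
The reflection $r\mapsto1-r$ exchanges the roles of $s_2$ and $-s_1$. Therefore
$$\pi(\tfrac18)=\tfrac{s_2}8,\qquad\pi(\tfrac38)=1-\tfrac{s_2}8,\qquad\pi(\tfrac78)=-\tfrac{s_1}8,\qquad\pi(\tfrac58)=1+\tfrac{s_1}8.\tag{9}$$
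On any set of $K$ parameters, one of the slopes takes at least $\sqrt K$ values. Apply Theorem 3.2 with $r=\frac18$ or $r=\frac78$.

For the $k$-row family take $\mathbf f=(\frac12,\dots,\frac12)$ and $\mathbf r\in[0,\frac12]^k$. In the definition, $\mathbf z=\mathbf 0$ gives the value $2\boldsymbol\mu^{\mathsf T}\mathbf r\le1$. Any other $\mathbf z\ge\mathbf 0$ gives at least this much, and a negative coordinate of $\mathbf z$ gives at least $1$. So $\pi_{\mathbf f,\boldsymbol\mu}(\mathbf r)=2\boldsymbol\mu^{\mathsf T}\mathbf r$, and (3) holds. Given finitely many parameters, a rational $\mathbf r$ outside finitely many hyperplanes separates them all, and Theorem 3.2 applies.

The upper bounds follow from (2). ∎

## C Proofs for results in Section 4

Fix an instance in $\mathcal I(m,n,\varrho,\Delta)$ and let $\Gamma=(2(m+n)\varrho\Delta)^n$. We may suppose that it has exactly $n$ variables. If the first or second LP solution is integral, then $T_2=1$, so consider a parameter for which both are fractional.

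The first cut removes the unique LP optimum and therefore strictly lowers the LP value. Its slack $v$ must be nonbasic in the second basis, with nonzero reduced cost. Otherwise the objective row would prove the lower value for the original LP.

Let $y_1,\dots,y_{n-1}$ be the other nonbasic variables. Complete them to affine coordinates on $\mathbb R^n$ by $\lambda$, a structural variable or its negative. After choosing this sign and rescaling $v$, we have
$$v=\lambda-\lambda_0-\sum_jt_jy_j.$$
Here $\lambda_0$ is the value of $\lambda$ at the second optimum, so $|\lambda_0|\le\varrho$.

Up to additive constants, write the objective as $-\gamma\lambda-\sum_j\gamma_jy_j$, and write the variable whose row generates the second cut as $g\lambda+\sum_jg_jy_j$. Dual feasibility gives
$$\gamma>0,\qquad\gamma_j+\gamma t_j\ge0\quad\text{for all }j.\tag{10}$$
The second cut is
$$F:=\sum_j\pi(-g_j-gt_j)\,y_j+\psi(-g)\,v\ge1.$$

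For a box with integer bounds, let $K$ be the polytope of its points that lie in $P$ and have $\mathbf c^{\mathsf T}\mathbf x\ge\mathrm{OPT}+1$. By Cramer's rule, each of $\gamma,\gamma_j,g,g_j$ is a ratio of integers of absolute value $\Gamma^{O(1)}$. So is the value of each $y_j$ at a vertex of $K$. Using (10), we can choose $U=\Gamma^{O(1)}$, $U\ge1$, independent of $\boldsymbol\mu$ and the box, such that:

- $t_j\ge-U$ and $|g|,|g_j|\le U$, and $|g|\ge1/U$ unless $g=0$;
- $|\lambda-\lambda_0|+\sum_jy_j\le U$ on $P$;
- at each vertex of $K$, each $y_j$ is zero or at least $1/U$.

Put $V=4U^3$. There are $n-1$ numbers $t_j$, so one of the $n$ intervals $(V^i,V^{i+1}]$, $1\le i\le n$, contains none of them. Take the least such $i$. Define $S=\{j:t_j>V^{i+1}\}$ if $g\ne0$, and $S=\emptyset$ if $g=0$. In both cases,
$$|g_j+gt_j|\le\Gamma^{O(n)}\qquad\text{for }j\notin S.\tag{11}$$

**Lemma C.1.** If some point of $K$ satisfies both cuts, then some such point has $y_j=0$ for all $j\in S$.

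*Proof.* Let $\mathbf x\in K$ satisfy both cuts, and put $Y=\sum_{j\in S}y_j(\mathbf x)$. We may assume $Y>0$, and hence $g\ne0$. Define
$$v^\circ=\lambda-\lambda_0-\sum_{j\notin S}t_jy_j,\qquad F^\circ=\sum_{j\notin S}\pi(-g_j-gt_j)y_j.$$
On $P$ we have $|v^\circ|\le UV^i$ and $0\le F^\circ\le U$. From $v(\mathbf x)\ge0$ we get $Y\le U/V$.

Write $\mathbf x$ as a convex combination of vertices of $K$. Let $\alpha$ be the total weight of the vertices at which some $y_j$ with $j\in S$ is positive. Then $\alpha\le UY\le U^2/V<1$. Thus $\mathbf x=(1-\alpha)\mathbf x'+\alpha\mathbf x''$, where $\mathbf x',\mathbf x''\in K$ and $y_j(\mathbf x')=0$ for $j\in S$. It follows that
$$v(\mathbf x')-v(\mathbf x)\ge V^{i+1}Y-2\alpha UV^i\ge(V-2U^2)Y\ge0.$$
Since $0\le\pi\le1$ and $\psi(-g)\ge|g|\ge1/U$, we also have
$$F(\mathbf x')-F(\mathbf x)\ge-\alpha U-Y+\frac{V-2U^2}{U}\,Y\ge(3U^2-2U-1)Y\ge0.$$
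So $\mathbf x'$ satisfies both cuts. ∎

*Proof of Theorem 4.1.* **Upper bounds.** We build a set of polynomials in $\boldsymbol\mu$ whose signs determine $T_2(I,\boldsymbol\mu)$. For each rational function we include its numerator and denominator. We also include the negative of each polynomial, so that zeros are detected. Each stage below is carried out for every sign pattern of the preceding stages.

1. The first tableau does not depend on $\boldsymbol\mu$. The signs of $O(n)$ affine functions fix an affine formula for every coefficient of the first cut.
2. The signs of the determinants, basic values and reduced costs of all bases of the second LP determine the chosen basis. This takes $\Gamma^{O(1)}$ polynomials of bounded degree.
3. Comparing each structural variable with $0,\dots,\varrho$ determines whether the solution is integral. If it is not, this fixes the selected row and a rational formula for its fractional right-hand side $f$.
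4. Comparing $f$ with $\frac13$ and $\frac23$ fixes rational formulas for $s_1,s_2$. Comparing each $t_j$ with $V,\dots,V^{n+1}$ fixes $S$.
5. For $j\notin S$, compare $g_j+gt_j$ with every integer in the range (11). This fixes its integer part and takes $\Gamma^{O(n)}$ polynomials.
6. Another $O(n)$ comparisons fix a rational formula of bounded degree for each $\pi(-g_j-gt_j)$ with $j\notin S$.
7. By Lemma C.1, a box is closed exactly when the system
$$\mathbf x\in K,\qquad y_j=0\ \ (j\in S),\qquad v^\circ\ge0,\qquad F^\circ+\psi(-g)v^\circ\ge1$$
is infeasible, with $v^\circ$ and $F^\circ$ defined as in that proof. The system is bounded, so it is feasible exactly when it has a feasible basic solution. The signs of the minors of orders $n$ and $n+1$ of its augmented matrix decide this. Only two rows depend on $\boldsymbol\mu$, so these minors are rational functions of degree $O(n)$. Over all boxes there are $((m+n)\varrho)^{O(n)}$ of them.

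The set of closed boxes determines $T_2$. In two variables, $W$ polynomials of degree at most $W'$ have $O((WW')^2)$ sign patterns [4, Lemma A.1]. The number of stages is constant, so we have used $\Gamma^{O(n)}$ polynomials of degree $O(n)$ in total. Lemma A.3 gives $\operatorname{Pdim}(T_2)=O(n\log\Gamma)$. The argument is unchanged if the second cut uses the parameter $(0,0)$.

For $T_1$ we need only stage 1 and then stage 7 for the system consisting of $K$ and the first cut. The count no longer involves $\Delta$, and Lemma A.3 implies the stated bound.

**Lower bound.** Apply Proposition 3.1 with
$$f=\tfrac12,\quad r=\tfrac18,\quad\Lambda=6,\quad D=8,\quad p_1=1,\quad p_2=2,\quad a=2\cdot24^i\qquad(1\le i\le d).$$
By (9), the number $\omega=1/(1+\theta)$ ranges over $[\frac47,\frac45]$. Given $\boldsymbol\beta$, we need $\|24^i\omega+\beta_i/2\|\le\frac1{24}$ for all $i$.

Suppose $24^i\omega$ is still free to range over an interval of length at least $2$, as it is for $i=1$. The $i$-th condition holds on a subinterval of length $\frac1{12}$. On that subinterval, $24^{i+1}\omega$ ranges over an interval of length $2$. By induction all $d$ conditions can be met.

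The data of these instances are $O(\ell\,24^{2d})$ in absolute value, so we may take $d=\Omega(\log(\Delta/\ell))$. ∎

## D Proofs for results in Section 5

*Proof of Proposition 5.1.* Put $\omega_i=p\,\tau_{i,0}+\sum_{j=1}^LQ^{L-j}\tau_{i,j}\ge0$. Unrolling the recursion for $e_{i,j}$ gives
$$y_i=h+(-1)^ipE+\omega_i,\tag{12}$$
and therefore
$$h=\tfrac12(y_1+y_2-\omega_1-\omega_2)=\tfrac{16}{15}-\tfrac1{30}(\chi_1+\chi_2)-\tfrac12(\omega_1+\omega_2).\tag{13}$$
So $h\le\frac{16}{15}$ on $P$. Also $z_i\le\frac32$, so every variable has a range of length at most $3$.

**Integer points.** At an integer point, $\sigma_i,y_i\ge0$ imply $Z_i\le0$. Hence $z_1+z_2\le0$. Since $\zeta_1+\zeta_2=6(z_1+z_2)$, both $\zeta_i$ vanish. Thus $z_1=z_2=0$, and then $\xi=0$.

If $h\le0$, then $\Phi\le0$. Otherwise $h=1$. The constraints $\sigma_i\ge0$ give $y_i\le1$, so (12) gives $E=0$, and parity gives $u=1$. Hence $\Phi\le\frac7{10}-\frac3{600}$. Equality holds at the feasible point $X^*$ with $h=u=1$ and all other structural variables zero.

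Let $H$ be given by $h=x^+=x^-=1$, $\mathbf q\in[0,1]^{2\ell}$ and $J=\frac12$, with all other structural variables zero. On $H$ we have
$$E=Z_i=\tau_{i,j}=\zeta_i=0,\qquad y_i=\sigma_i=\chi_i=\delta=1,\qquad G\le\tfrac52.$$
So $H\subseteq P$, and the scaled objective is at least $\mathrm{OPT}+2\ell$ on $H$.

**Coordinates.** Let $\mathcal N$ consist of $u,x^\pm,\mathbf q$ and all $\tau_{i,j}$. By (12), these $n-4$ variables together with $Z_1,Z_2,y_1,y_2$ are affine coordinates. In these coordinates,
$$\Phi=Z_1+Z_2+\tfrac7{20}(y_1+y_2)-\Xi,\qquad\Xi=\tfrac7{20}(\omega_1+\omega_2)+\tfrac1{600}G,$$
and $\Xi$ is a positive combination of the variables in $\mathcal N$.

We use three points at which all of $\mathcal N$ vanishes.

| | $(z_1,z_2)$ | $(y_1,y_2)$ | $h$ | $w$ | $(\sigma_1,\sigma_2)$ | $(\chi_1,\chi_2)$ | $(\zeta_1,\zeta_2)$ | $\delta$ |
|---|---|---|---|---|---|---|---|---|
| $X^0$ | $(\frac12,\frac12)$ | $(0,0)$ | $0$ | $1$ | $(0,0)$ | $(16,16)$ | $(3,3)$ | $30$ |
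| $X^1$ | $(0,\frac12)$ | $(1,0)$ | $\frac12$ | $\frac34-\frac1{4p}$ | $(1,0)$ | $(0,17)$ | $(1,2)$ | $\frac{31}2$ |
| $X^2$ | $(0,0)$ | $(1,1)$ | $1$ | $\frac12$ | $(1,1)$ | $(1,1)$ | $(0,0)$ | $1$ |

At $X^0$ and $X^2$ we have $E=0$ and all $e_{i,j}=0$. At $X^1$ we have $E=-\frac1{2p}$ and $|e_{i,j}|\le\frac12$. So all three points lie in $P$.

**The first tableau.** With $\mathcal N,\sigma_1,\sigma_2,y_1,y_2$ nonbasic,
$$\Phi=1-\tfrac18(\sigma_1+\sigma_2)-\tfrac1{40}(y_1+y_2)-\Xi.$$
Thus $X^0$ is the unique optimum and has a unique basis. Its only fractional rows are
$$z_i+(-1)^i\xi+\tfrac18\sigma_i+\tfrac38y_i=\tfrac12\qquad(i=1,2).\tag{14}$$
By (9), row $i$ gives the cut $\frac{s_2}8\sigma_i+(1-\frac{s_2}8)y_i\ge1$. Substituting for $\sigma_i$ and dividing by $s_2$ turns it into
$$v_i:=\eta(1-y_i)-Z_i\ge0.\tag{15}$$
Both cuts hold with equality on $H$. A full round adds both, and a single step adds only $v_1\ge0$.

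**The second tableau, for successive cuts.** Take $\mathcal N,v_1,\chi_1,\sigma_2,y_2$ as nonbasic. The basic solution is $X^1$. Using $y_1=1+(y_2-\chi_1)/16$, we get
$$\Phi=\tfrac{17}{20}-v_1-\tfrac18\sigma_2-\gamma\chi_1-(\tfrac1{40}-\gamma)y_2-\Xi,\qquad\gamma=\tfrac1{16}(\tfrac7{20}-\eta).$$
Since $0<\gamma<\frac1{40}$, this is the unique optimal basis. Its first fractional variable is $z_2$, whose row is still (14). The second step therefore adds $v_2\ge0$.

In both settings, the last step thus starts from $P$ together with the two cuts (15).

**The last tableau when $\eta>0$.** Take $\mathcal N,v_1,v_2,\zeta_1,\zeta_2$ as nonbasic. The basic solution is $X^2$. It is nondegenerate, and only $w$ and $2-w$ are fractional. Define two linear forms in the nonbasic variables:
$$S=\frac{v_1+v_2+(\zeta_1+\zeta_2)/6}{\eta}+\omega_1+\omega_2,\qquad S'=\frac{v_1-v_2+(\zeta_1-\zeta_2)/2}{\eta}+\omega_1-\omega_2.$$
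We have $z_1+z_2=(\zeta_1+\zeta_2)/6$ and $z_1-z_2=(\zeta_1-\zeta_2)/2$. Equations (12) and (15) therefore give
$$h=1-\tfrac12S,\qquad pE=\tfrac12S'-\xi/\eta.$$

Coefficient by coefficient, $z_1+z_2\le\eta S\le\frac13S$. Hence, also coefficient by coefficient,
$$\tfrac7{10}-\Phi\ge\tfrac1{60}S+\tfrac1{600}G.\tag{16}$$
Every nonbasic variable has a positive coefficient on the right, so this is the unique optimal basis. The row of $w$ is
$$w+J+\frac u2+\Big(\frac1{2p\eta}+\frac\beta2\Big)\xi-\frac S4-\frac{S'}{4p}=\frac12.$$
This is (5) with $t_0=1/(2p\eta)$. Lemmas A.2(b) and A.1 prove statement 2 for $\eta>0$.

Each coefficient of $S'$ is at most three times the corresponding coefficient of $S$ in absolute value. Since $p\ge3$, we have $\sum_\nu|\alpha_\nu|\nu\le\frac12S$. Under the hypothesis of statement 1, Lemma A.2(a) with $\Lambda=6$ gives
$$u+\tfrac14(x^++x^-)+3S\ge1.$$
Together with (16), this yields
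$$600\left(\tfrac7{10}-\Phi\right)\ge10S+G\ge3+S+\tfrac14(x^++x^-)+\tfrac1{4\ell}\sum_jq_j.$$
So $\Phi\le\Phi(X^*)$. Equality forces all nonbasic variables except $u$ to vanish, and then $u=1$. Thus $X^*$ is the unique LP optimum, which proves statement 1.

**The last tableau when $\eta=0$.** We show that both instances are hard. The cuts now read $Z_i\le0$, which forces $z_1=z_2=\xi=0$ as above. Substituting $u=\delta+29h-30$ gives
$$\Phi=\text{const}+\left(\tfrac7{10}-\tfrac{87}{600}\right)h-\tfrac1{600}\Big(3\delta+x^++x^-+\tfrac1{4\ell}\sum_jq_j\Big).$$
By (13), the point where $\chi_i,\tau_{i,j},\delta,x^\pm,\mathbf q$ all vanish is the unique optimum, provided it is feasible. It is feasible, since it has
$$h=y_1=y_2=\tfrac{16}{15},\qquad E=e_{i,j}=0,\qquad\sigma_i=\tfrac45,\qquad u=\tfrac{14}{15},\qquad w=0.$$

Take any basis at this point. Increase $q_j$ while changing $w$ so that $w+J$ stays constant. Among all variables and slacks, this changes only $w+1$, $2-w$, $q_j$ and $1-q_j$. Of these four, only $q_j$ is zero at the optimum. Hence $q_j$ is nonbasic, and this direction gives its tableau column.

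All four of these variables are integral at the optimum, so $q_j$ has entry zero in every fractional row. On $H$, all variables and slacks other than the $q_j$ and $1-q_j$ are integral. By the validity statement following (1), every new cut holds on $H$. Lemma A.1 completes the proof.

In the last step we used only that the function is a cut generating function and is $6$-Lipschitz when $f=\frac12$. The GMI function has both properties. ∎

*Proof of Theorem 5.2.* By Chebyshev's estimates [9, Chapter 22], the interval $[Q^L,2Q^L)$ contains $\Omega(Q^L/(L\log Q))$ primes. Assign a bit $\beta_p$ to each of them. The Chinese remainder theorem gives an integer $K\ge2$ with
$$K\equiv\beta_p\,\frac{p-1}2\pmod p\qquad\text{for all these primes.}$$
Set $\mu_2=1/(2K-2)$ and choose $\mu_1$ arbitrarily. Then $1/(2\eta)=K$, and
$$\left\|\frac Kp+\frac{\beta_p}2\right\|\le\frac1{2p}\le\frac1{24}.$$
By Proposition 5.1, this parameter solves every $I_p^{\beta_p}$. The second property of a test set is statement 2 of that proposition. ∎

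*Proof of Corollary 5.3.* For part 1, apply Theorem 5.2 with $Q=2$ and $L=\ell$.

For part 2, take $L=1$ and $Q=\lfloor\Delta/2\rfloor$, which is admissible once $\Delta\ge2400\ell$. The upper bound follows from (2), since there are at most $mn(2\Delta+1)^{mn+m+n}$ instances.

For part 3, take $Q=L=\ell$. The instances have $O(\ell)$ nonzero entries of magnitude $O(\ell)$, so their encodings have $O(\ell\log\ell)$ bits. The test set has size $2^{\Omega(\ell\log\ell)}$. The upper bound again follows from (2). ∎
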